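\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Reaching evaluable data in paired comparison models with ties: A sharp lower bound for adaptive selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Paired comparison data are evaluable if the maximum likelihood estimate exists and is unique. Gyarmati, Mih\'alyk\'o, Orb\'an-Mih\'alyk\'o and Mih\'alyk\'o characterized such data in three-option models, and tested their condition on randomly selected pairs. We determine how much can be gained by selecting the pairs adaptively. A selection rule is measured by the expected number of comparisons until the data are evaluable, divided by the number needed when the true parameters are known, in the worst case over all parameters. In the three-option Thurstone, Bradley--Terry and Davidson models with $n$ objects, the best possible ratio is $(1/4+o(1))n^2$. Uniformly random selection has ratio $n(n-1)/2$ for $n\ge13$, so it can be improved asymptotically by a factor of two and no more. We also construct a strictly log-concave density for which even this factor cannot be gained. In the two-option Thurstone and Bradley--Terry models, by contrast, the best ratio is $O(\log^3 n)$.
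\end{abstract}

\section{Introduction}\label{sec:intro}

In sensory testing, in sports and in the assessment of language models, the strengths of objects are often estimated from comparisons in pairs. The classical stochastic models are those of Thurstone \cite{TH} and of Bradley and Terry \cite{BT}. They allow two options, `better' and `worse'. The option `equal' was added by Glenn and David \cite{GD}, Rao and Kupper \cite{RK} and Davidson \cite{DAV}.

The parameters are usually estimated by maximum likelihood, and the data are called \emph{evaluable} if the maximizer exists and is unique. For two options, evaluability means strong connectivity of the graph of wins \cite{FORD,AX}. Butler and Whelan \cite{BW} gave a graph algorithm for detecting nonexistence in Davidson's model. Gyarmati, Mih\'alyk\'o, Orb\'an-Mih\'alyk\'o and Mih\'alyk\'o \cite{GMOM} found a necessary and sufficient condition for a wide class of three-option models. Its new element is a cycle with more wins than ties. A linear programming criterion for general categorical responses has since been given in \cite{SHR}.

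The practical benefit demonstrated in \cite{GMOM} is that data can be recognized as evaluable after fewer comparisons. As the condition is necessary, any further saving has to come from the choice of the pairs. In the simulations of \cite{GMOM} the pairs are drawn at random. The probability estimates for existence in \cite{BR,HXC} also concern designs that do not depend on the outcomes. Yet the condition shows what is missing from the current data, so one may hope to steer the experiment by it.

This paper determines what such steering can guarantee. We compare an experimenter who does not know the parameters with one who does, in the worst case over the parameters, as in competitive analysis \cite{ST}. In the two classical two-option models, the first loses only a polylogarithmic factor. In every three-option model of \cite{GMOM}, the loss is at least $(1/4-o(1))n^2$, and the cycle condition alone can cause it. In the three classical three-option models we construct a rule that attains this bound, including the constant.

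The closest work on adaptive selection that we know has a different aim, namely finding an approximate ranking from two-option comparisons. This takes a nearly linear number of comparisons under strong stochastic transitivity and a triangle inequality \cite{FOPS}, and a quadratic number under transitivity alone \cite{FHOPR}. The device of hiding one informative pair is familiar from such lower bounds. Here the pair has to be hidden inside a fixed model with only $n$ free parameters. We are not aware of earlier bounds on the adaptive cost of evaluability.

Section \ref{sec:models} describes the models and the selection rules. Subsection \ref{sec:known} lists the earlier results that we use, and Subsection \ref{sec:main} states the new ones. Section \ref{sec:eff} discusses the efficiency of random selection, and Section \ref{sec:sum} is a summary. The proofs are in the Appendix.

\section{The investigated models}\label{sec:models}

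The objects $1,\dots,n$ have strengths $m_1,\dots,m_n\in\mathbb R$. When $i$ and $j$ are compared, $i$ beats $j$ with probability $w(m_i-m_j)$, independently of the past. They tie with probability $q(m_i-m_j)$, where $q(x)=1-w(x)-w(-x)$. In all the models below, $w$ is increasing and $q$ is non-increasing in $|x|$.

\subsection{Thurstone motivated models (THMMs)}

As in \cite{GMOM}, let $\mathbb F$ be the set of three times continuously differentiable distribution functions $F$ whose density $f$ is positive, even and strictly log-concave. In the three-option model THMM3,
\[
w(x)=F(x-d),\qquad d>0,
\]
and the parameter is $\theta=(m,d)$. We write TH3 if $F$ is standard Gaussian and BT3 if $F$ is logistic. Fixing $d=0$ gives the two-option models TH2 and BT2.

The distribution function of a log-concave density is log-concave. Hence $\log(2F(-x))$ is concave and vanishes at $0$, which gives
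\begin{equation}\label{eq:sub}
F(-x-y)\le 2F(-x)F(-y)\qquad(x,y\ge0).
\end{equation}

\subsection{Davidson's model (D3)}

Here $\theta=(m,\nu)$ with $\nu>0$, and
\[
w(x)=\frac{e^{x/2}}{e^{x/2}+e^{-x/2}+\nu}.
\]

\subsection{Selection rules}

\begin{definition}
A \emph{rule} selects each new pair on the basis of the earlier outcomes and of its own randomization. Pairs may be repeated. Let $\tau$ be the number of comparisons after which the data are first evaluable, and put
\[
T^*(\theta)=\inf_{\text{rules}}E_\theta\tau .
\]
The \emph{ratio} of a rule is $\sup_\theta E_\theta\tau/T^*(\theta)$. For a given model, $R(n)$ is the infimum of the ratios of all rules.
\end{definition}

Thus $T^*(\theta)$ is the cost for an experimenter who knows $\theta$, but not the future outcomes. In $R(n)$, the rule may depend on $n$ and on the model, but it has to serve for every $\theta$. Evaluable data connect all objects, so $T^*(\theta)\ge n-1$. The \emph{random rule} draws each pair independently and uniformly from the $\binom n2$ possibilities.

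\section{The number of comparisons needed for evaluability}

\subsection{Previously known results}\label{sec:known}

\begin{definition}[Arcs and potentials]
A win of $i$ over $j$ \emph{produces} the arcs $(i,j,-1)$ and $(i,j,+1)$. A tie produces $(i,j,+1)$ and $(j,i,+1)$. The arc $(i,j,\sigma)$ leads from $i$ to $j$ and has weight $\sigma$. A \emph{potential} is a vector $u\in\mathbb Z^n$. The arc $(i,j,\sigma)$ \emph{violates} $u$ if $u_j>u_i+\sigma$.
\end{definition}

This is the weighted graph of \cite{GMOM}, with an extra arc of weight $+1$ parallel to each win. The extra arcs affect neither connectivity nor the existence of a negative cycle. With them, the probability that a comparison of $i$ and $j$ produces $(i,j,\sigma)$ is increasing in $m_i-m_j$ for both values of $\sigma$.

\begin{theorem}[{\cite[Theorem 1]{GMOM}}]\label{thm:NS}
In D3, and in THMM3 with $F\in\mathbb F$, the data are evaluable if and only if the following hold.
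\begin{description}
\item[A-NS] A tie has occurred.
\item[B-NS] The produced arcs form a strongly connected graph on all objects.
\item[C-NS] The produced arcs contain a directed cycle of negative weight.
\end{description}
\end{theorem}

In TH2 and BT2, evaluability is equivalent to B-NS \cite{FORD,AX}. As in \cite{GMOM}, we use the standard fact that a set of arcs has no negative cycle if and only if some potential is violated by none of them. Such a potential can be chosen in
\[
\mathcal U=\{0,-1,\dots,1-n\}^n:
\]
take for $u_j$ the least weight of a possibly empty path ending at $j$.

The next result is needed only for two options.

\begin{theorem}[\cite{FOPS}]\label{thm:rank}
For comparisons without ties, put $\tilde p_{ij}=P(i\text{ beats }j)-1/2$. Suppose that there is an order of the objects such that $\tilde p_{ij}\ge0$ whenever $i$ is above $j$, and
\[
\max(\tilde p_{ij},\tilde p_{jk})\le\tilde p_{ik}\le\tilde p_{ij}+\tilde p_{jk}
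\]
whenever $i$ is above $j$ and $j$ is above $k$. There is an adaptive algorithm which, given $\varepsilon>0$, does the following with probability at least $1-1/n$. It uses $O(\varepsilon^{-2}n\log n(\log\log n)^3)$ comparisons and returns an order in which $\tilde p_{ij}\ge-\varepsilon$ whenever $i$ is placed above $j$.
\end{theorem}

\subsection{The main result: the best ratio of an adaptive rule}\label{sec:main}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] In D3, and in THMM3 with any $F\in\mathbb F$,
\[
R(n)\ge\left\lfloor\frac{(n-11)^2}{4}\right\rfloor\qquad(n\ge13).
\]
\item[(ii)] There is a rule, the same for TH3, BT3 and D3, whose ratio in each of these models is at most
\[
\left(\frac14+O\Big(\frac1{\sqrt{\log n}}\Big)\right)n^2 .
\]
\end{enumerate}
Consequently $R(n)=(1/4+o(1))n^2$ in TH3, BT3 and D3.
\end{theorem}

The next theorem evaluates the random rule. It also shows that part (ii) does not extend to all of $\mathbb F$.

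\begin{theorem}\label{thm:random}
\begin{enumerate}
\item[(i)] In D3, and in THMM3 with any $F\in\mathbb F$, the ratio of the random rule is at most $\binom n2$, with equality for $n\ge13$.
\item[(ii)] There is an $F\in\mathbb F$ such that in THMM3, $R(n)\ge\binom{n-1}2$ for every $n\ge3$.
\end{enumerate}
\end{theorem}

In the classical models, the quadratic loss is due to the third option.

\begin{theorem}\label{thm:two}
In TH2 and BT2, $R(n)=O(\log^3n)$.
\end{theorem}

The upper bounds are proved in Appendix \ref{app:upper} and the lower bounds in Appendix \ref{app:lower}.

\section{Efficiency of random and adaptive selection}\label{sec:eff}

Table \ref{tab:ratios} collects the results for three options. In the classical models, the guarantee of the random rule is asymptotically twice the best possible one. Over the whole class $\mathbb F$, no constant factor can be gained.

\begin{table}[ht]
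\centering
\caption{Worst-case ratios in three-option models, $n\ge13$}\label{tab:ratios}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Model & Random rule & Best ratio $R(n)$\\\hline
TH3, BT3, D3 & $\binom n2$ & $(1/4+o(1))n^2$\\\hline
THMM3, any $F\in\mathbb F$ & $\binom n2$ & at least $\lfloor(n-11)^2/4\rfloor$\\\hline
THMM3, $F$ of Theorem \ref{thm:random}(ii) & $\binom n2$ & $(1/2+o(1))n^2$\\\hline
\end{tabular}
\end{table}

The example behind Theorem \ref{thm:main}(i) has two large groups and eleven auxiliary objects. A fixed list of $n-1$ comparisons yields A-NS and B-NS with probability close to one. Condition C-NS, however, requires a rare win of one particular member of the first group over one particular member of the second, or else a much rarer outcome. Until then these two members behave like the rest of their groups, so about $n^2/4$ pairs have to be tried.

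The constant $1/4$ appears in the upper bound for two reasons. If B-NS fails, it is enough to compare the pairs across a cut, and there are at most $n^2/4$ of them. If C-NS fails, some potential is not yet violated, and an outcome on any pair might violate it. We show that a cheap preliminary experiment reduces the relevant pairs to a graph with few triangles. Such a graph has at most $(1/4+o(1))n^2$ edges.

These are worst-case results, and the examples need large parameters. If $\theta$ is confined to a range in which all outcome probabilities are bounded below by a constant, repeated comparisons along a path give evaluable data in $O(n)$ expected steps. The rule of Theorem \ref{thm:main}(ii) serves to establish the constant and is not tuned for small $n$.

\section{Summary}\label{sec:sum}

We studied how quickly the evaluability condition of \cite{GMOM} can be reached when the parameters are unknown. In TH3, BT3 and D3, the unavoidable worst-case loss against an informed experimenter is $(1/4+o(1))n^2$, asymptotically half the loss of random selection. In TH2 and BT2 it is at most polylogarithmic.

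Two questions remain open. We have not determined the exact order for two options. We also do not know which constants between $1/4$ and $1/2$ occur for other members of $\mathbb F$.

\appendix
\section{Appendix}

\subsection{Upper bounds}\label{app:upper}

\subsubsection{The random rule}\label{app:coupling}

We use a standard coupling. Fix $\theta$, and generate for each pair an infinite list of independent outcomes. A rule obtains its $k$-th outcome on a pair by reading the $k$-th entry of that pair's list. Let $O$ be a reference rule, stopped when its data become evaluable, at time $\tau_O$.

Let a second rule read the same lists. Call one of its comparisons \emph{useful} if it reads an entry that $O$ reads. There are at most $\tau_O$ useful comparisons. If the final data of $O$ contain an outcome or an arc on some pair, and the second rule has not obtained it yet, then its next comparison of that pair is useful.

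Take the random rule as the second rule, and condition on the lists and on the run of $O$. By Theorem \ref{thm:NS}, adding comparisons preserves evaluability. So, as long as the data of the random rule are not evaluable, its next comparison is useful with probability at least $1/\binom n2$. Hence $E\tau\le\binom n2E\tau_O$. Taking the infimum over $O$ proves the upper bound in Theorem \ref{thm:random}(i).

\subsubsection{TH3, BT3 and D3: analytic estimates}

In this and the next two parts, $n$ exceeds a sufficiently large absolute constant. All estimates are uniform in $\theta$.

Let $\lambda=\log(w/(1-w))$, an increasing bijection of $\mathbb R$. There are absolute constants $K,\kappa>0$ such that
\begin{gather}
K^{-1}(1+|\lambda|)^\gamma\le\lambda'\le K(1+|\lambda|)^\gamma,\label{eq:reg}\\
q(1)\ge\kappa q(0),\qquad w(-1)\le\tfrac12-\kappa,\label{eq:tie}
\end{gather}
where $\gamma=1/2$ in TH3 and $\gamma=0$ in BT3 and D3.

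Indeed, $\lambda'=1$ in BT3. In D3, $\lambda(x)=x/2-\log(\nu+e^{-x/2})$, so $1/2\le\lambda'\le1$. In TH3, $\lambda'$ is a positive continuous function of $y=x-d$, and $\lambda'\sim|y|$, $|\lambda|\sim y^2/2$ as $|y|\to\infty$. This gives \eqref{eq:reg}. The quotient $q(1)/q(0)$ is a positive continuous function of $d$ or $\nu$, with positive limits at $0$ and $\infty$. Finally, $w(-1)$ is at most $F(-1)$ in THMM3 and at most $1/(1+e)$ in D3. This gives \eqref{eq:tie}.

Let $T\ge n-1$ be a trial value for $T^*(\theta)$, and put
\[
\omega=\log n,\qquad \Lambda=\log(\omega T),\qquad \Lambda_0=\log(T/\omega^3),\qquad \eta=2\omega/\sqrt T .
\]

\begin{definition}
An arc is \emph{attainable} if the log-odds of producing it in one comparison of its pair are at least $-\Lambda$. It is \emph{frequent} if they are at least $-\Lambda_0$.
\end{definition}

Attainable arcs have probability at least $1/(2\omega T)$, and the other arcs have probability less than $1/(\omega T)$. Frequent arcs have probability at least $\omega^3/(2T)$.

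Let $\alpha<\alpha_0<\beta_0<\beta$ be the points at which $\lambda$ equals $-\Lambda,-\Lambda_0,\Lambda_0,\Lambda$. Then $(i,j,-1)$ is attainable exactly if $m_i-m_j\ge\alpha$, and $(i,j,+1)$ is attainable exactly if $m_j-m_i\le\beta$. Frequent arcs are described in the same way by $\alpha_0$ and $\beta_0$.

\begin{lemma}\label{lem:scale}
Put $\Delta=8K\Lambda^{-\gamma}\log\omega$ and $\psi=\arcsin\sqrt w$.
\begin{enumerate}
\item[(a)] We have $\alpha_0-\alpha\le\Delta$, $\beta-\beta_0\le\Delta$ and $\beta-\alpha\ge10\Delta$.
\item[(b)] If $\lambda(0)<-\Lambda-\omega/2$, then $\alpha\ge10\Delta$.
\item[(c)] On every subinterval of $[\alpha_0,\beta_0]$ of length $\Delta$, the function $\psi$ increases by more than $4\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Lambda\ge\omega$, $\Lambda-\Lambda_0=4\log\omega$ and $(1+\Lambda_0)^\gamma\ge\Lambda^\gamma/2$. So the lower bound in \eqref{eq:reg} gives the first two inequalities in (a). The upper bound gives $\beta-\alpha\ge2\Lambda/(K(2\Lambda)^\gamma)$. Under the assumption of (b), it also gives $\alpha\ge(\omega/2)/(K(2\Lambda)^\gamma)$. Both quantities exceed $10\Delta$, because $\omega/\log\omega\to\infty$.

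For (c), note that $\psi'=\lambda'/(4\cosh(\lambda/2))$ and that $(1+s)^\gamma e^{-s/2}$ is non-increasing for $s\ge0$. Hence on $[\alpha_0,\beta_0]$,
\[
\Delta\psi'\ge\frac{\Delta(1+\Lambda_0)^\gamma e^{-\Lambda_0/2}}{4K}
\ge\frac{\omega^{3/2}\log\omega}{\sqrt T}>4\eta .\qedhere
\]
\end{proof}

\subsubsection{TH3, BT3 and D3: the preliminary experiment}

The experiment $P(T)$ has three steps, each using new comparisons.

\medskip\noindent\emph{Step 1.}
Compare every pair $\lceil T/\omega\rceil$ times. Let $\hat\psi_{ij}$ be the arcsine of the square root of the proportion of these comparisons in which $i$ beat $j$. Write $j\prec i$ if at least one of the differences
\[
\hat\psi_{ij}-\hat\psi_{ji},\qquad \hat\psi_{ik}-\hat\psi_{jk},\qquad \hat\psi_{kj}-\hat\psi_{ki}\qquad(k\ne i,j)
\]
exceeds $2\eta$. We say that the arc $(i,j,\sigma)$ is \emph{dominated} by the arcs $(i',j,\sigma)$ with $i\prec i'$, and by the arcs $(i,j',\sigma)$ with $j'\prec j$.

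\medskip\noindent\emph{Step 2.}
Select each pair independently with probability $n^{-1/2}$. If more than $n^{3/2}$ pairs are selected, skip the rest of this step. Otherwise compare each selected pair $\lceil10\omega^2T\rceil$ times. An arc on a selected pair is \emph{missed} if these comparisons do not produce it. An arc is \emph{discarded} if it is dominated by a missed arc.

\medskip\noindent\emph{Step 3.}
A \emph{batch} consists of $\lceil n^{3/4}T\rceil$ comparisons of one pair. Sort the objects by merge sort. Answer each query by a batch, declaring the object with more wins the stronger, and deciding arbitrarily in case of equality. Then run a batch on every pair whose positions in the resulting order differ by one or two.

\medskip
The experiment always uses between $n^2T/(4\omega)$ and $n^2T/\omega$ comparisons.

For a potential $u$, let $\mathcal E(u)$ be the set of pairs $\{x,y\}$ with $x\prec y$ for which one of the arcs $(y,x,-1)$ and $(x,y,+1)$ violates $u$ and is not discarded. This set can be computed from the observations.

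\begin{proposition}\label{prop:prep}
With probability at least $1-1/n$, the following statements hold. In (b) and (c), $u$ ranges over all potentials in $\mathcal U$ that are violated by no arc produced in $P(T)$.
\begin{enumerate}
\item[(a)] If some pair has tie probability at least $1/T$, then a tie occurs in $P(T)$.
\item[(b)] $|\mathcal E(u)|\le n^2/4+2n^{7/4}$.
\item[(c)] Every set of attainable arcs with a negative cycle contains an arc that violates $u$ and lies on a pair of $\mathcal E(u)$.
\end{enumerate}
\end{proposition}

We first specify the event on which this holds. Call an arc \emph{live} if $\lceil10\omega^2T\rceil$ comparisons of its pair produce it with probability at least $1/2$, and \emph{dead} otherwise. Consider the following events.
\begin{enumerate}
\item[(G1)] $|\hat\psi_{ij}-\psi(m_i-m_j)|\le\eta$ for all $i\ne j$, and Step 1 produces every frequent arc.
\item[(G2)] Step 2 is not skipped, and no attainable arc is missed.
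\item[(G3)] Every arc dominated by at least $n^{3/4}$ dead arcs is discarded.
\item[(G4)] If $u\in\mathcal U$ and at least $n^{7/4}$ pairs carry a live arc violating $u$, then Step 2 produces an arc violating $u$.
\item[(G5)] In each batch of Step 3, every outcome of probability at least $1/(n^{2/3}T)$ occurs. If the two strengths differ by at least $1$, the weaker object wins fewer than half of the comparisons of the batch.
\end{enumerate}
Event (G4) is an instance of random sampling of constraints, as used by Clarkson \cite{CL}.

\begin{lemma}
With probability at least $1-1/n$, all of (G1)--(G5) hold.
\end{lemma}

\begin{proof}
By Jensen's inequality, the Kullback--Leibler divergence between Bernoulli laws with means $\sin^2s$ and $\sin^2t$, where $s,t\in[0,\pi/2]$, is at least $-2\log\cos(s-t)\ge(s-t)^2$. By Chernoff's bound, a given $\hat\psi_{ij}$ therefore has error above $\eta$ with probability at most $2e^{-\eta^2T/\omega}=2n^{-4}$. A frequent arc is absent from Step 1 with probability at most $e^{-\omega^2/2}$. So (G1) fails with probability $O(n^{-2})$.

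The expected number of selected pairs is below $n^{3/2}/2$, so Step 2 is skipped with exponentially small probability. In the remaining estimates we may therefore imagine that it is always carried out. An attainable arc is missed with probability at most $e^{-5\omega}=n^{-5}$, and there are fewer than $2n^2$ arcs. This settles (G2).

Condition on Step 1. The arcs dominating a given arc lie on distinct pairs. Each dead one among them is missed, independently, with probability at least $n^{-1/2}/2$. Thus (G3) fails with probability at most $2n^2\exp(-n^{1/4}/2)$. Similarly, each live arc is produced in Step 2 with probability at least $n^{-1/2}/2$. As $|\mathcal U|=n^n$, event (G4) fails with probability at most $n^n\exp(-n^{5/4}/2)$.

Step 3 has at most $n^2$ batches. By \eqref{eq:tie} and Hoeffding's inequality, each of them contradicts (G5) with conditional probability at most $3\exp(-n^{1/12})+\exp(-2\kappa^2n^{3/4}T)$.
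\end{proof}

From now on assume (G1)--(G5). By (G1), $j\prec i$ implies $m_j<m_i$. Conversely, $j\prec i$ holds whenever the true value of one of the differences in Step 1 exceeds $4\eta$. An arc dominating an attainable arc is therefore attainable. By (G2),
\begin{equation}\label{eq:keep}
\text{no attainable arc is discarded.}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:prep}(a)]
Suppose that Step 3 yields no tie. We have $q(0)\ge1/T$, so $q(x)\ge\kappa/T$ for $|x|\le1$ by \eqref{eq:tie}. By (G5), the strengths differ by more than $1$ in every batch, and every query is answered correctly. So the resulting order is correct, and a pair at minimum distance receives a batch. Its tie probability is at least $1/T$, which contradicts (G5).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prep}(b)]
A pair $x\prec y$ of $\mathcal E(u)$ has exactly one of two types. It has \emph{win type} if $u_y-u_x\le0$, and then its violating arc is $(y,x,-1)$. It has \emph{tie type} if $u_y-u_x\ge2$, and then its violating arc is $(x,y,+1)$. By (G4), this arc is live for fewer than $n^{7/4}$ pairs. Let $H$ be the graph of the other pairs of $\mathcal E(u)$, and let $h$ be their number. The arcs of the edges of $H$ are dead and are not discarded.

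The vertices of a triangle of $H$ can be named so that $x\prec y$, $y\prec z$ and $x\prec z$. We use $u_z-u_x=(u_z-u_y)+(u_y-u_x)$.
\begin{itemize}
\item If $xz$ has win type, then so has $xy$ or $yz$. The arc of that edge, $(y,x,-1)$ or $(z,y,-1)$, is dominated by $(z,x,-1)$.
\item If $xz$ has tie type, then so has $xy$ or $yz$. The arc of that edge, $(x,y,+1)$ or $(y,z,+1)$, dominates $(x,z,+1)$.
\end{itemize}
So every triangle has two edges such that the arc of the first is dominated by the arc of the second. These two edges determine the triangle. By (G3), the number $t$ of triangles is at most $hn^{3/4}$.

On the other hand, the classical count behind Mantel's theorem (see \cite{NS}) gives
\[
3t\ge\sum_{xy\in H}(\deg x+\deg y-n)=\sum_x(\deg x)^2-nh\ge\frac{4h^2}n-nh .
\]
Hence $h\le n^2/4+\frac34n^{7/4}$, and (b) follows.
\end{proof}

Part (c) needs two lemmas. The first treats the case in which wins between equally strong objects are not too rare.

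\begin{lemma}\label{lem:small}
Suppose that $\lambda(0)\ge-\Lambda-\omega/2$ and that the attainable arcs contain a negative cycle. Then Step 3 produces a negative cycle.
\end{lemma}

\begin{proof}
We have $w(0)\ge1/(2\omega\sqrt n\,T)$. By (G5), an object at least as strong as its opponent wins at least once in each batch. Each batch also produces all attainable arcs of its pair. If both objects win in some batch, we have a negative cycle of length two. Otherwise all queries are answered correctly. Number the objects according to the resulting order, so that $m_1\le\dots\le m_n$.

Take a negative cycle of attainable arcs. Suppose that all its arcs $(i,j,\sigma)$ with $j>i$ have the form $(i,i+1,+1)$. Then they are at least as numerous as its other arcs, so its weight is non-negative, a contradiction. The cycle therefore has an arc $(i,j,\sigma)$ with $j>i$ such that $\sigma=-1$ or $j\ge i+2$.

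If $\sigma=-1$, then $(i,i+1,-1)$ is attainable, and it is produced together with $(i+1,i,-1)$. Otherwise $(i,i+2,+1)$ is attainable, and it is produced together with $(i+2,i+1,-1)$ and $(i+1,i,-1)$.
\end{proof}

In the other case, an attainable win may join two objects that Step 1 cannot tell apart. Call $(a,c,-1)$ \emph{unresolved} if it is attainable, it is not frequent, and $c\prec a$ does not hold. The next lemma shows that such arcs are never needed.

\begin{lemma}\label{lem:twin}
Suppose that $\lambda(0)<-\Lambda-\omega/2$. Let $D$ be a set of attainable arcs which contains all frequent arcs and has no negative cycle. Then adding an unresolved arc to $D$ creates no negative cycle.
\end{lemma}

\begin{proof}
Let $(a,c,-1)$ be unresolved. By Lemma \ref{lem:scale},
\[
10\Delta\le\alpha\le m_a-m_c<\alpha+\Delta,\qquad \beta\ge\alpha+10\Delta .
\]
Let $k\ne a,c$. Since $c\prec a$ fails, $\psi$ increases by at most $4\eta$ on $[m_c-m_k,\,m_a-m_k]$. By Lemma \ref{lem:scale}(c), this interval overlaps $[\alpha_0,\beta_0]$ in length less than $\Delta$. Both intervals are longer than $\Delta$, so
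\[
m_a-m_k<\alpha+2\Delta\quad\text{or}\quad m_c-m_k>\beta-2\Delta .
\]
The same argument for $[m_k-m_a,\,m_k-m_c]$ gives
\[
m_k-m_c<\alpha+2\Delta\quad\text{or}\quad m_k-m_a>\beta-2\Delta .
\]
Hence the objects fall into three classes:
\begin{align*}
L&=\{k:m_k<m_c-\beta+2\Delta\},\\
S&=\{k:m_c-2\Delta<m_k<m_a+2\Delta\},\\
U&=\{k:m_k>m_a+\beta-2\Delta\}.
\end{align*}
Strengths in different classes differ by more than $\beta-4\Delta\ge\alpha_0$. So all wins of $U$ over $S$, and of $S$ over $L$, are frequent and belong to $D$.

Let $S^+=\{k\in S:m_k\ge(m_a+m_c)/2\}$ and $S^-=S\setminus S^+$. Strengths in $S^+$ are at least $m_c+5\Delta$, and strengths in $S^-$ are less than $m_a-5\Delta$. Comparing the differences of strengths with $\alpha$ and $\beta$, we obtain the following facts about attainable arcs.
\begin{itemize}
\item An arc of weight $-1$ inside $S$ leads from $S^+$ to $S^-$.
\item An arc from $S$ to $U$ has weight $+1$ and starts in $S^+$.
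\item An arc from $L$ to $S$ has weight $+1$ and ends in $S^-$.
\item There is no arc from $L$ to $U$.
\end{itemize}

Let $v$ be a potential violated by no arc of $D$, and let $\overline v$ and $\underline v$ be its maximum and minimum on $S$. The frequent wins give $v\ge\overline v+1$ on $U$ and $v\le\underline v-1$ on $L$. Define
\[
v'_k=\begin{cases}
v_k-\overline v+1,&k\in U,\\
1,&k\in S^+,\\
0,&k\in S^-,\\
v_k-\underline v,&k\in L.
\end{cases}
\]
We check that no arc of $D\cup\{(a,c,-1)\}$ violates $v'$. Inside $U$ and inside $L$, the differences have not changed. Inside $S$, the first fact applies. Along an arc from a higher class to a lower one, $v'$ drops by at least $1$, since $v'\ge2$ on $U$ and $v'\le-1$ on $L$.

An arc of $D$ from $i\in S^+$ to $k\in U$ gives $v_k\le\overline v+1$, so $v'_k\le2=v'_i+1$. An arc of $D$ from $k\in L$ to $j\in S^-$ gives $v_k\ge\underline v-1$, so $v'_j=0\le v'_k+1$. These are all the cases, so there is no negative cycle.
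\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prep}(c)]
Let $u$ be as in the proposition, and let $D$ be a set of attainable arcs with a negative cycle. Since no produced arc violates $u$, Step 3 has produced no negative cycle. By Lemma \ref{lem:small}, $\lambda(0)<-\Lambda-\omega/2$.

Add all frequent arcs to $D$, and then delete the unresolved arcs one at a time. By Lemma \ref{lem:twin}, a negative cycle remains. One of its arcs violates $u$. This arc is not frequent, because all frequent arcs were produced in Step 1. So it belongs to $D$.

If the arc is $(y,x,-1)$, then $x\prec y$ because it is not unresolved. If it is $(x,y,+1)$, then $m_y-m_x>\beta_0$. In that case $y$ beats $x$ with probability at least $3/4$, so $\psi(m_y-m_x)-\psi(m_x-m_y)\ge\pi/6>4\eta$, and again $x\prec y$. By \eqref{eq:keep}, $\{x,y\}\in\mathcal E(u)$.
\end{proof}

\subsubsection{TH3, BT3 and D3: proof of Theorem \ref{thm:main}(ii)}

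Put $B=\lceil\sqrt\omega\rceil$. The rule interleaves three processes. Of each block of $B+2$ comparisons, the first two processes receive one each and the third receives $B$.

The \emph{safety process} follows the random rule. The \emph{preliminary process} performs $P(T)$ for $T=n-1,\,2(n-1),\,4(n-1),\dots$ in turn. The \emph{main process} sees its own outcomes and those of the preliminary process. It works in rounds, each chosen from the arcs seen at its start.
\begin{enumerate}
\item If these arcs are not strongly connected, it takes a nonempty proper set of objects that no arc leaves. It compares once every pair with exactly one member in this set.
\item If they are strongly connected but have no negative cycle, it takes a potential $u\in\mathcal U$ violated by none of them. It compares once every pair of $\mathcal E(u)$, computed from the last completed experiment $P(T)$.
\item If neither case applies, or if $\mathcal E(u)$ is undefined or empty, it compares one arbitrary pair.
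\end{enumerate}

Fix $\theta$, write $T^*=T^*(\theta)$, and take a rule $O$ with $E\tau_O\le(1+1/n)T^*$. Couple $O$ with the main process as in Appendix \ref{app:coupling}. The other two processes use independent outcomes. Let $\mathcal G$ be the event that
\begin{itemize}
\item the conclusions of Proposition \ref{prop:prep} hold for every trial value $T\in[T^*,nT^*]$;
\item $\tau_O\le\omega T^*$;
\item every arc produced by $O$ is attainable for the value $T^*$, and hence for all $T\ge T^*$.
\end{itemize}
The first condition fails with probability $O(\omega/n)$. The second fails with probability at most $2/\omega$, by Markov's inequality. Each comparison of $O$ produces a non-attainable arc with conditional probability at most $4/(\omega T^*)$, so the third fails with probability at most $8/\omega$. Thus $P(\mathcal G^c)=O(1/\omega)$.

The first trial value $T\ge T^*$ is at most $2T^*$. Its experiment is completed by time
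\[
t_0=4(B+2)n^2T^*/\omega .
\]
No experiment with $T>nT^*$ is completed before time $t_1=n^3T^*/(4\omega)$. Evaluable data contain a tie, so $T^*$ is at least the reciprocal of the largest tie probability. By Proposition \ref{prop:prep}(a), on $\mathcal G$ the main process has seen a tie by time $t_0$.

Assume $\mathcal G$. Consider a round that starts between $t_0$ and $t_1$, while the data seen by the main process are not evaluable. Then B-NS or C-NS fails.
\begin{itemize}
\item In case 1, the data of $O$ contain an arc leaving the chosen set.
\item In case 2, by Proposition \ref{prop:prep}(c), they contain an arc that violates $u$ and lies on a pair of $\mathcal E(u)$.
\end{itemize}
In both cases the main process has not yet produced this arc, so the round contains a useful comparison. The round has at most $k_n=n^2/4+2n^{7/4}$ comparisons, by Proposition \ref{prop:prep}(b) in case 2.

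There are at most $\tau_O$ such rounds. The round in progress at time $t_0$ has at most $\binom n2$ comparisons. Therefore, on $\mathcal G$,
\begin{equation}\label{eq:time}
\tau\le t_0+(1+2/B)(n^2+k_n\tau_O).
\end{equation}
The restriction to rounds starting before $t_1$ is harmless, since on $\mathcal G$ the right-hand side of \eqref{eq:time} is $O(n^2\omega T^*)$, which is less than $t_1$.

Let $\tau_s$ be the number of comparisons after which the data of the safety process alone are evaluable. We always have $\tau\le(B+2)\tau_s$. Moreover, $\tau_s$ is independent of $\mathcal G$, and $E\tau_s\le\binom n2T^*$. Using $T^*\ge n-1$, we obtain
\begin{align*}
E\tau&\le t_0+(1+2/B)(n^2+k_nE\tau_O)+(B+2)P(\mathcal G^c)\tbinom n2T^*\\
&\le\left(\tfrac14+O(\omega^{-1/2})\right)n^2T^* .
\end{align*}
This proves Theorem \ref{thm:main}(ii). \qed

\subsubsection{Two-option models: proof of Theorem \ref{thm:two}}

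Number the objects so that $m_1\le\dots\le m_n$. Put $g_k=m_{k+1}-m_k$ and $W=\sum_{k<n}1/F(-g_k)$. We first show that $W\le3T^*$.

Let $r_k=1/(2F(-g_k))-1\ge0$. Whenever $i$ beats some $j>i$, award the amount $r_i+\dots+r_{j-1}$. By \eqref{eq:sub}, this outcome has probability at most $\frac12\prod_{k=i}^{j-1}(1+r_k)^{-1}$. So the expected award of any comparison is at most $1/2$. Strong connectivity requires every gap to be crossed by such a win. Hence $T^*\ge2\sum r_k=W-2(n-1)$, and $W\le3T^*$.

The rule works in stages $T=n-1,\,2(n-1),\dots$. In stage $T$, put $\delta=1/\sqrt{\log T}$. Run the algorithm of Theorem \ref{thm:rank} with $\varepsilon=F(\delta)-1/2$, for at most $Cn\log^2n\log T$ comparisons. Its assumptions hold because $F-1/2$ is increasing and concave on $[0,\infty)$ and vanishes at $0$. If it returns an order, compare each adjacent pair until both objects have won, using at most $CT$ comparisons in all. Here $C$ is a large constant. If this second part is finished, the data are evaluable. As $(\log T)/T$ is decreasing, the stage costs $O(T\log^3n)$.

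Suppose that $T\ge T^*$ and that the ranking algorithm succeeds. Then no two objects whose strengths differ by more than $\delta$ are inverted. So the $k$-th object from the bottom has strength within $\delta$ of $m_k$, and the $k$-th adjacent pair differs by at most $g_k+2\delta$.

We have $F(-g_k)\ge1/(3T)$. This implies $f(x)/F(-x)=O(\sqrt{\log T})$ on $[0,g_k+2\delta]$: the quotient is at most $1$ in BT2, while in TH2 it is $O(1+x)$ and $g_k=O(\sqrt{\log T})$. Hence $F(-g_k-2\delta)\ge cF(-g_k)$ with an absolute constant $c>0$. The second part therefore needs $O(W)=O(T)$ comparisons in expectation.

By Markov's inequality, for large $C$ and $n$, each stage with $T\ge T^*$ succeeds with probability at least $3/4$, independently of the earlier stages. Summing the geometric series gives $E\tau=O(T^*\log^3n)$. \qed

\subsection{Lower bounds}\label{app:lower}

\subsubsection{Hiding one pair}

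Here $n$ is fixed, and all limits refer to $z\to\infty$.

\begin{lemma}\label{lem:hide}
Let $\mathcal H$ be a set of $M$ pairs. For each $e\in\mathcal H$, let $\theta_{z,e}$ be a sequence of parameters, and let $0<p=p_z\to0$. Suppose that under $\theta_{z,e}$ each outcome of each pair is labelled key, stray or ordinary, so that the following hold.
\begin{enumerate}
\item[(H1)] There is one key outcome. It belongs to $e$ and has probability $p$. Stray outcomes have probability $o(p)$.
\item[(H2)] Ordinary outcomes alone never form evaluable data. The key outcome forms evaluable data together with some ordinary outcomes whose probabilities, divided by $p$, tend to infinity.
\item[(H3)] For every pair $g$ there is a law $Q_{z,g}$, not depending on $e$, with the following property. The law of the outcome of $g$, conditioned on being ordinary, has Kullback--Leibler divergence $o(p)$ from $Q_{z,g}$.
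\end{enumerate}
Then $R(n)\ge M$, and the ratio of the random rule is at least $\binom n2$.
\end{lemma}

\begin{proof}
Waiting for the outcomes in (H2) one after another gives $T^*(\theta_{z,e})\le(1+o(1))/p$.

Fix a rule and $y>0$. Let $N=\lfloor yM/p\rfloor$, and let $N_e$ be the number of comparisons of $e$ among the first $N$. Write $E'_e$ for expectation when the rule is run with the conditional laws in (H3), and $E_Q$ when it is run with the laws $Q_{z,g}$.

Under $\theta_{z,e}$, the probability of a sequence of $N$ ordinary outcomes is its probability under the conditional laws, multiplied by the probabilities that the selected pairs give ordinary outcomes. By (H1) and (H2),
\[
P_{\theta_{z,e}}(\tau>N)\ge(1-o(p))^N\,E'_e(1-p)^{N_e}=E_Q(1-p)^{N_e}+o(1).
\]
The last step uses Pinsker's inequality. By the chain rule, the divergence between the two laws of the run is at most $N\cdot o(p)=o(1)$.

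The expectation $E_Q$ does not depend on $e$, and $\sum_eN_e\le N$. By convexity,
\[
\frac1M\sum_{e\in\mathcal H}P_{\theta_{z,e}}(\tau>N)\ge(1-p)^{N/M}+o(1)\longrightarrow e^{-y}.
\]
Integrating over $y$, Fatou's lemma shows that the average of $E_{\theta_{z,e}}\tau$ over $e$ is at least $(1-o(1))M/p$. So the ratio of the rule is at least $M$.

Under the random rule, each comparison is non-ordinary with probability $(1+o(1))p/\binom n2$. Hence $E\tau\ge(1-o(1))\binom n2/p$.
\end{proof}

\subsubsection{THMM3 and D3: proof of Theorems \ref{thm:main}(i) and \ref{thm:random}(i)}

Put $d=25z$ in THMM3 and $\nu=e^{25z/2}$ in D3. Strengths and their differences will be given in units of $z$. Eleven auxiliary objects have the strengths
\[
0,\quad\pm28,\quad\pm42,\quad\pm56,\quad\pm63,\quad\pm84 .
\]
Divide the other objects into groups $X$ and $Y$ whose sizes differ by at most one. Let $\mathcal H$ consist of the pairs between $X$ and $Y$, so $M=\lfloor(n-11)^2/4\rfloor$. For $e=\{a,c\}$ with $a\in X$ and $c\in Y$, give $a$ the strength $10$ and $c$ the strength $-10$. The rest of $X$ has strength $9$, and the rest of $Y$ has strength $-9$.

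The key outcome is the win of $a$ over $c$. A win is stray if the strength of the winner minus that of the loser is at most $19$. A tie is stray if the strengths differ by at least $31$. All other outcomes are ordinary. Table \ref{tab:prob} gives the probabilities. By \eqref{eq:sub}, $F(-(k+1)z)=o(F(-kz))$ for every $k\ge0$. So (H1) holds.

\begin{table}[ht]
\centering
\caption{Probabilities of outcomes, up to factors $1+o(1)$}\label{tab:prob}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
Outcome & THMM3 & D3\\\hline
Tie at distance at most $28$ & $\ge F(-3z)$ & $\ge e^{-3z/2}$\\\hline
Win at difference at least $21$ & $\ge F(-4z)$ & $\ge e^{-2z}$\\\hline
Key outcome & $F(-5z)$ & $e^{-5z/2}$\\\hline
Stray outcome & $\le F(-6z)$ & $\le e^{-3z}$\\\hline
\end{tabular}
\end{table}

For (H2), define a potential as an odd function of the strength by
\[
u(0)=u(9)=u(10)=0,\quad u(28)=u(42)=1,\quad u(56)=u(63)=2,\quad u(84)=3 .
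\]
It is non-decreasing in the strength. Apart from the pair $\{a,c\}$, objects with equal potential differ in strength by at most $19$. Objects whose potentials differ by at least $2$ differ in strength by at least $42$. So no ordinary outcome produces an arc violating $u$, and ordinary outcomes cannot give C-NS.

On the other hand, write $\to$ for a win and $\sim$ for a tie, and consider the cycle
\begin{gather*}
84\to63\to42\to10\to-10\to-42\to-63\to-84,\\
-84\sim-56\sim-28\sim0\sim28\sim56\sim84 .
\end{gather*}
It has seven wins and six ties, and it passes through $a$, $c$ and all auxiliary objects. Add a tie of each remaining object with the object of strength $0$. The resulting data satisfy A-NS, B-NS and C-NS. Except for the key outcome, all these outcomes belong to the first two rows of Table \ref{tab:prob}. So (H2) holds.

For (H3), the law of a pair of auxiliary objects does not depend on $e$. A pair inside $X\cup Y$ has the tie as its only ordinary outcome. A member of $X$, whether its strength is $9$ or $10$, is within $19$ of the objects $0$ and $28$, and is at distance at least $32$ from all other auxiliary objects. In the first case the only ordinary outcome is a tie. In the second it is a win of the stronger object. The situation for $Y$ is symmetric. Thus the conditional laws do not depend on $e$ at all.

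Lemma \ref{lem:hide} now gives Theorem \ref{thm:main}(i) and the equality in Theorem \ref{thm:random}(i). \qed

\medskip
In this example, the pairs that are at distance at most $21$ for every $e$ form a connected graph. As $21<25$, comparing the $n-1$ pairs of a spanning tree gives only ties with probability tending to one. So A-NS and B-NS are cheap, as stated in Section \ref{sec:eff}.

\subsubsection{A special distribution: proof of Theorem \ref{thm:random}(ii)}

For $k=1,2,\dots$ define recursively
\[
L_k=k^2+1+k\sum_{j<k}H_j,\qquad H_k=k^3e^{L_k}.
\]
Let $b_k\ge0$ be a smooth function supported in $[k-1/H_k,\,k]$ with integral $H_k$. Define $\varphi$ by
\[
\varphi(0)=\varphi'(0)=0,\qquad\varphi''(x)=1+\sum_kb_k(|x|).
\]
Then $\varphi$ is smooth, even and strictly convex. So the density $f=c_0e^{-\varphi}$, with $c_0$ the normalizing constant, defines an $F\in\mathbb F$.

For every positive integer $z$, the construction gives
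\[
\varphi(z)\le L_z,\qquad\varphi'\ge H_z\text{ on }[z,\infty),\qquad\varphi'\le2H_z\text{ on }[z,z+1/H_z].
\]
Put $p=F(-z)$ and $\varepsilon=z/H_z$. The first and third bounds give $p\ge e^{-2}f(z)/H_z\ge c_0e^{-2}z^3/H_z^2$. The second gives $f(x+\varepsilon)\le e^{-z}f(x)$ for $x\ge z$. Therefore
\begin{equation}\label{eq:wild}
\varepsilon^2=o(p),\qquad F(-z-\varepsilon)=o(p).
\end{equation}

Let $d=z+2\varepsilon$, and let $\mathcal H$ consist of all pairs in $\{1,\dots,n-1\}$. For $e=\{a,c\}$ with $a<c$, put $m_a=\varepsilon$, $m_c=-\varepsilon$ and $m_n=-d$. All other strengths are $0$.

The key outcome is the win of $a$ over $c$, which has probability $p$. The stray outcomes are all other wins among the first $n-1$ objects, and all wins of object $n$. Each has probability at most $F(-z-\varepsilon)$, so (H1) follows from \eqref{eq:wild}.

No ordinary outcome produces an arc violating the potential $(0,\dots,0,-1)$. The cycle $a\to c\to n\sim a$, together with ties on all pairs among the first $n-1$ objects, is evaluable. The ordinary outcomes used here have probabilities tending to $1/2$ or $1$. This proves (H2).

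Among the first $n-1$ objects, the only ordinary outcome is a tie. On a pair $\{i,n\}$, the ordinary outcomes are a tie and a win of $i$, each with conditional probability $1/2+O(\varepsilon+p)$. The divergence from a fair coin is $O(\varepsilon^2+p^2)$, which is $o(p)$ by \eqref{eq:wild}. So (H3) holds, and Lemma \ref{lem:hide} gives $R(n)\ge\binom{n-1}2$. \qed

\end{document}
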